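\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Col}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\sgn}{{\rm sgn}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of robust consensus for second-order multiagent systems with velocity and input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
consensus, directed graph, multiagent system, saturation, uncertain dynamics.
\end{keyword}

\begin{abstract}
Wang, Zuo, and Wang gave distributed controllers that bring uncertain second-order agents to consensus while respecting velocity and input constraints. We give a short, self-contained proof of their results. The assumptions are a fixed directed graph with a spanning tree, bounded disturbances, input gains bounded away from zero, admissible initial velocities, and parameter conditions implied by theirs. One bound on the reference acceleration is used twice. It first shows that each agent tracks its reference velocity exactly after a fixed time. Through Taylor's inequality, it then shows that a root of the graph is asymptotically both the foremost and the rearmost agent. No invariance principle, matrix theory, or fixed-time stability theorem is needed. The argument treats symmetric and asymmetric constraints together, and it also covers their filtered controller and their application to single-link manipulators.
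\end{abstract}
\end{frontmatter}

\section{Introduction}
A consensus controller for physical agents has to work with limited actuators, limited speeds, and an imprecise model. For double integrators, bounded inputs were treated in \cite{ren,abdessameud}. Simultaneous velocity and input constraints were treated in discrete time in \cite{plin} and in continuous time in \cite{fu}. Wang, Zuo, and Wang \cite{wang} added uncertain input gains and disturbances, and removed the need to measure the velocities of neighbors. Their main result is that the constraints hold at all times, the positions reach consensus, and the velocities tend to the midpoint of the admissible interval. They prove it for strongly connected graphs \cite[Thms.~1--2]{wang} and, with a different saturation function, for graphs with a spanning tree \cite[Thm.~3]{wang}.

The proof in \cite{wang} first reduces the closed loop to a first-order system, by a two-stage estimate and a fixed-time stability lemma. For strongly connected graphs, it continues with a Lyapunov function weighted by a positive left null vector of the Laplacian, and with LaSalle's principle. For graphs with a spanning tree, it uses induction over the blocks of the Frobenius normal form. This induction requires exponential stability of linear consensus, diagonal stability of $\mathcal{M}$-matrices, and Barbalat's lemma.

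Convergence of the first-order system is also known from work that follows the largest and smallest states \cite{moreau,lin05,lin07}. The closest result is that of Wei, Everts, Camlibel, and van der Schaft \cite[Thm.~7]{wei}, which covers sign-preserving nonlinearities, including some discontinuous ones. They show that the two extremes are monotone and that a root approaches both, using generalized gradients and a nonsmooth invariance principle. The recent analysis of shifted saturation functions on undirected graphs in \cite{xu} likewise relies on an invariance principle.

This paper proves the results of \cite{wang} by elementary calculus. We keep the reduction to first order from \cite{wang}, and we take from \cite{wei} the plan of placing a root at both extremes. Our observation is that the acceleration bound needed for the reduction already does the work of the invariance principle. An agent that moves backward at speed $c$, with acceleration at most $C$ in magnitude, was at least $c^2/(2C)$ further ahead a time $c/C$ earlier. Hence, as the front of the group settles, every agent at the front must come to rest. This happens only if its neighbors are at the front too. The estimate itself is classical: it underlies Landau's inequality \cite{landau} and Barbalat's lemma. We also shorten the reduction by deriving both the velocity constraint and exact tracking from the usual reaching inequality of sliding mode control \cite{utkin}.

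\textit{Notation:} The signum function is denoted by $\sgn$, and ``a.e.'' refers to Lebesgue measure. A function $f$ is $C$-Lipschitz if $|f(s)-f(s')|\leq C|s-s'|$ for all $s,s'$. A continuous function $f:R\to R$ is sign-preserving if $sf(s)>0$ for all $s\neq0$, in which case $f(0)=0$.

\section{Problem formulation and preliminaries}
\subsection{Graph theory}
Let $\mathcal{G}$ be a fixed directed graph on the nodes $1,\dots,n$ with weights $a_{ij}\geq0$. When $a_{ij}>0$, there is an edge $j\to i$ and we call $j$ a neighbor of $i$. The in-degrees $d_i$ and the Laplacian $\mathcal{L}$ are given by
\begin{equation*}
d_i=\sum_{j=1}^na_{ij},\qquad (\mathcal{L}y)_i=\sum_{j=1}^na_{ij}(y_i-y_j).
\end{equation*}
A root is a node from which every other node can be reached along edges. The graph has a spanning tree exactly when it has a root. In a strongly connected graph, every node is a root.

\subsection{Problem formulation}
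As in \cite{wang}, agent $i$ has a scalar position $x_i$, velocity $v_i$, and input $u_i$, related by
\begin{equation}\label{agent}
\dot{x}_i=v_i,\qquad \dot{v}_i=b_i(t)u_i+\tau_i(t),
\end{equation}
where $b_i$ and $\tau_i$ are unknown. Given $v_{\min}<v_{\max}$ and $u_{\max}>0$, put
\begin{gather*}
J=[v_{\min},v_{\max}],\qquad \Delta=v_{\max}-v_{\min},\\
v_r=(v_{\max}+v_{\min})/2.
\end{gather*}
The aim is to obtain $x_i-x_j\to0$ and $v_i\to v_r$ for all $i,j$, subject to
\begin{equation}\label{constraints}
v_i(t)\in J,\quad |u_i(t)|\leq u_{\max},\quad t\geq0.
\end{equation}
Symmetric constraints are the case $v_{\min}=-v_{\max}$.

\begin{Asu}\label{AsuB}
There are constants $b_{\min}>0$ and $\tau_{\max}\geq0$ with $b_i(t)\geq b_{\min}$ and $|\tau_i(t)|\leq\tau_{\max}<b_{\min}u_{\max}$ for all $i$ and $t$.
\end{Asu}
\begin{Asu}\label{AsuG}
The graph $\mathcal{G}$ has a spanning tree, and $v_i(0)\in J$ for all $i$.
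\end{Asu}

We will use the following standard comparison fact.

\begin{Lem}\label{Lem1}
Let $\varphi:[0,\infty)\to R$ be locally absolutely continuous, and let $c\in R$ and $\mu\geq0$. If $\dot\varphi\leq-\mu$ a.e.\ on $\{\varphi>c\}$, then $\varphi(t)\leq\max\{c,\varphi(0)-\mu t\}$ for all $t\geq0$.
\end{Lem}
\textit{Proof.} Suppose that $\varphi(t)>c$, and take the least $s\in[0,t]$ such that $\varphi>c$ on $(s,t]$. Integration gives $\varphi(s)\geq\varphi(t)+\mu(t-s)>c$. By continuity and minimality, $s=0$, and the claim follows. \hfill$\square$

\section{Controller design and main results}
\subsection{Velocity and input constraints}
Define the reference velocity and the tracking error by
\begin{equation}\label{r}
r_i=v_r-f_i((\mathcal{L}x)_i),\qquad e_i=v_i-r_i.
\end{equation}
Here $f_i$ is any sign-preserving, $k_i$-Lipschitz function with $|f_i|\leq m$. Both choices in \cite{wang} are of this kind. One is $m\tanh(k_is/m)$. The other is the odd, continuously differentiable function $\varrho_i$ whose slope equals $k_i$ on $[0,2m/(3k_i)]$ and then falls linearly to zero at $4m/(3k_i)$, beyond which $\varrho_i=m$.

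The control law of \cite{wang} can be written as
\begin{equation}\label{u}
u_i=-\sgn(e_i)\Big[\alpha_i+(u_{\max}-\alpha_i)\min\Big\{1,\frac{|e_i|}{z_i}\Big\}^{\gamma_i}\Big].
\end{equation}
The parameters $m,k_i,\alpha_i,z_i,\gamma_i$ are positive. With $\beta_i=b_{\min}\alpha_i-\tau_{\max}$, we require only
\begin{equation}\label{parameter}
m\leq\Delta/2,\qquad \alpha_i\leq u_{\max},\qquad k_id_i\Delta<\beta_i.
\end{equation}
The conditions in \cite[Thms.~1--3]{wang} are the strict versions of these, together with $z_i\leq\Delta/2-m$ and $\gamma_i>1$.

Since (\ref{u}) is discontinuous, we specify the notion of solution. A solution is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the closed-loop equations a.e., where $u_i$ may take any value in $[-\alpha_i,\alpha_i]$ when $e_i=0$. This includes Filippov solutions \cite{filippov} and solutions with the convention $\sgn(0)=0$. Our statements hold for every solution, and uniqueness is not needed.

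The bracket in (\ref{u}) lies between $\alpha_i$ and $u_{\max}$. Thus $|u_i|\leq u_{\max}$ at all times, and Assumption \ref{AsuB} gives
\begin{equation}\label{reach}
\sgn(e_i)\,\dot v_i\leq-\beta_i<0\quad\text{a.e.\ on }\{e_i\neq0\}.
\end{equation}
We use no other property of the control law.

\begin{Pro}\label{Pro1}
Let $v_i$ and $r_i$ be any locally absolutely continuous functions on $[0,\infty)$ that satisfy (\ref{reach}) with $e_i=v_i-r_i$. Suppose that $v_i(0)\in J$ and that $r_i(t)\in J$ for all $t$. Then:

(a) $v_i(t)\in J$ for all $t\geq0$;

(b) if $r_i$ is $C_i$-Lipschitz with $C_i<\beta_i$, then $v_i(t)=r_i(t)$ for all $t\geq\Delta/(\beta_i-C_i)$.
\end{Pro}
\textit{Proof.} (a) On $\{v_i>v_{\max}\}$ we have $e_i>0$, hence $\dot v_i<0$ a.e. Lemma \ref{Lem1} with $\mu=0$ gives $v_i\leq v_{\max}$. The same argument for $-v_i$ gives $v_i\geq v_{\min}$.

(b) We have $|e_i(0)|\leq\Delta$, and a.e.\ on $\{|e_i|>0\}$,
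\begin{equation*}
\frac{d}{dt}|e_i|=\sgn(e_i)(\dot v_i-\dot r_i)\leq-(\beta_i-C_i).
\end{equation*}
Apply Lemma \ref{Lem1} to $|e_i|$ with $c=0$. \hfill$\square$

\subsection{Consensus under general directed graphs}
The next proposition describes the motion once tracking is exact. Its conclusion is contained in \cite[Thm.~7]{wei}. We prove it directly.

\begin{Pro}\label{Pro2}
Suppose that $\mathcal{G}$ has a spanning tree and that each $f_i$ is continuous and sign-preserving. Let $y:[T,\infty)\to R^n$ satisfy
\begin{equation}\label{first}
\dot y_i=-f_i((\mathcal{L}y)_i),\qquad i=1,\dots,n,
\end{equation}
and let every $\dot y_i$ be $C$-Lipschitz. Then all $y_i(t)$ converge to the same finite limit.
\end{Pro}
\textit{Proof.} The function $M(t)=\max_iy_i(t)$ is locally Lipschitz. Suppose that it is differentiable at $t>T$ and that $y_i(t)=M(t)$. Then $M-y_i$ has a minimum at $t$ and $(\mathcal{L}y(t))_i\geq0$, so $\dot M(t)=\dot y_i(t)\leq0$. Hence $M$ is nonincreasing, and likewise $\min_iy_i$ is nondecreasing. In particular, $y$ is bounded, so $y(t_\nu)\to p$ for some $p\in R^n$ and some times $t_\nu\to\infty$. By monotonicity, as $t\to\infty$,
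\begin{equation}\label{extremes}
M(t)\to\max_ip_i,\qquad \min_iy_i(t)\to\min_ip_i.
\end{equation}

Let $p_i$ be any largest entry of $p$, and fix $h>0$. For large $\nu$, Taylor's inequality gives
\begin{equation}\label{taylor}
\begin{split}
M(t_\nu-h)&\geq y_i(t_\nu-h)\\
&\geq y_i(t_\nu)-h\dot y_i(t_\nu)-Ch^2/2.
\end{split}
\end{equation}
Both $M(t_\nu-h)$ and $y_i(t_\nu)$ tend to $p_i$, so (\ref{first}) and (\ref{taylor}) yield $f_i((\mathcal{L}p)_i)\leq Ch/2$. Since $h$ is arbitrary and $f_i$ preserves signs,
\begin{equation*}
\sum_{j=1}^na_{ij}(p_i-p_j)\leq0.
\end{equation*}
Every term is nonnegative, so $p_j$ is also a largest entry for every neighbor $j$ of $i$.

Fix a root $o$. Following a path from $o$ to $i$ backward, we find that $p_o$ is a largest entry of $p$. The same argument applies at the same times $t_\nu$ to $-y$, which solves (\ref{first}) with the sign-preserving functions $-f_i(-s)$. It shows that $p_o$ is also a smallest entry. Thus both limits in (\ref{extremes}) equal $p_o$. \hfill$\square$

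We can now prove the main result.

\begin{Thm}\label{Thm1}
Let Assumptions \ref{AsuB}--\ref{AsuG} hold, and let each $f_i$ be sign-preserving and $k_i$-Lipschitz with $|f_i|\leq m$. Then every solution of (\ref{agent}) under (\ref{r})--(\ref{parameter}) satisfies the constraints (\ref{constraints}), and $v_i(t)=r_i(t)$ for all $i$ and all
\begin{equation*}
t\geq T:=\max_i\frac{\Delta}{\beta_i-k_id_i\Delta}.
\end{equation*}
Moreover, the functions $x_i(t)-v_rt$ have a common finite limit, and for all $i,j$,
\begin{equation*}
\lim_{t\to\infty}(x_i(t)-x_j(t))=0,\qquad\lim_{t\to\infty}v_i(t)=v_r.
\end{equation*}
\end{Thm}
\textit{Proof.} The input bound was noted before (\ref{reach}). Each $r_i$ is locally Lipschitz, and it takes values in $J$ because $m\leq\Delta/2$. Proposition \ref{Pro1}(a) therefore gives the velocity constraint for all agents. It follows that $|(\mathcal{L}v)_i|\leq d_i\Delta$, and so
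\begin{equation}\label{acc}
r_i\ \text{is $k_id_i\Delta$-Lipschitz}.
\end{equation}
By (\ref{acc}) and Proposition \ref{Pro1}(b), $v_i=r_i$ on $[T,\infty)$. On this interval, $y_i=x_i-v_rt$ solves (\ref{first}), and $\dot y_i=r_i-v_r$ is Lipschitz, again by (\ref{acc}). By Proposition \ref{Pro2}, the $y_i$ have a common finite limit. Hence $x_i-x_j\to0$, so $\mathcal{L}x\to0$ and $v_i=r_i\to v_r$. \hfill$\square$

The choice $f_i(s)=m\tanh(k_is/m)$ gives \cite[Thm.~2]{wang}, and with $v_{\min}=-v_{\max}$ it gives \cite[Thm.~1]{wang}. In both cases a spanning tree replaces strong connectivity. The choice $f_i=\varrho_i$ gives \cite[Thm.~3]{wang}. Since the proof of (\ref{constraints}) uses no connectivity, \cite[Prop.~1]{wang} is included as well.

\subsection{Extension to graph-independent gains}
A filter was introduced in \cite{wang} to remove $d_i$ from the gain condition. Allowing for asymmetric constraints, it reads
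\begin{equation}\label{filter}
\begin{split}
r_i&=v_r-f_i(x_i-\hat x_i),\\
\dot{\hat x}_i&=v_r-m\tanh\Big(\sum_{j=1}^na_{ij}(\hat x_i-x_j)\Big),
\end{split}
\end{equation}
with arbitrary $\hat x_i(0)$. The following result contains \cite[Cor.~1]{wang}.

\begin{Col}
Let Assumptions \ref{AsuB}--\ref{AsuG} hold, let $f_i$ be as in Theorem \ref{Thm1}, and suppose that $m\leq\Delta/2$, $\alpha_i\leq u_{\max}$, and $k_i\Delta<\beta_i$. Then every solution of (\ref{agent}) under (\ref{u}) and (\ref{filter}) satisfies (\ref{constraints}), and $x_i-x_j\to0$ and $v_i\to v_r$ for all $i,j$.
\end{Col}
\textit{Proof.} The input bound and (\ref{reach}) are unchanged. Both $r_i$ and $\dot{\hat x}_i$ take values in $J$, and so does $v_i$ by Proposition \ref{Pro1}(a). Hence $r_i$ is $k_i\Delta$-Lipschitz and $\dot{\hat x}_i$ is $md_i\Delta$-Lipschitz. By Proposition \ref{Pro1}(b), $v_i=r_i$ for all $i$ after a finite time.

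From then on, the $2n$ functions $x_i-v_rt$ and $\hat x_i-v_rt$ solve a system of the form (\ref{first}). Its graph has edges $\hat\imath\to i$ of weight $1$ and $j\to\hat\imath$ of weight $a_{ij}$. Each edge $j\to i$ of $\mathcal{G}$ becomes a path $j\to\hat\imath\to i$, so $\hat o$ is a root whenever $o$ is a root of $\mathcal{G}$. By Proposition \ref{Pro2}, all $2n$ functions have the same finite limit. Thus $x_i-x_j\to0$ and $x_i-\hat x_i\to0$, whence $v_i=r_i\to v_r$. \hfill$\square$

\begin{Rem}
Compared with \cite{wang}, Proposition \ref{Pro1}(b) replaces the two-stage settling estimate and the fixed-time stability lemma, while Proposition \ref{Pro2} replaces all the weighted Lyapunov functions and the block induction. Compared with \cite{lin05,wei}, the saving is the invariance principle. Even for smooth systems, that principle rests on producing a trajectory inside the limit set. Inequality (\ref{taylor}) needs only one limit point in $R^n$ and the bound (\ref{acc}), which the tracking step has already supplied. Those papers cover first-order systems that we do not treat, such as the discontinuous $f_i$ of \cite{wei}, but such systems do not arise from the controllers of \cite{wang}.
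\end{Rem}

\section{Application to robotic manipulators}
After division by the inertia, the single-link manipulators of \cite{wang} take the form
\begin{equation}\label{manipulator}
\dot x_i=v_i,\qquad \dot v_i=b_iu_i-\phi_iv_i-\tau_i\sin(x_i),
\end{equation}
where the nonnegative constants $\phi_i$ and $\tau_i$ represent damping and gravity. Put $\bar v=\max\{|v_{\min}|,|v_{\max}|\}$.

\begin{Asu}\label{AsuM}
For all $i$, $b_i\geq b_{\min}>0$, $0\leq\phi_i\leq\phi_{\max}$, and $0\leq\tau_i\leq\tau_{\max}$, where $\tau_{\max}+\phi_{\max}\bar v<b_{\min}u_{\max}$.
\end{Asu}

The next statement contains \cite[Thm.~4]{wang}.

\begin{Thm}
Let Assumptions \ref{AsuG}--\ref{AsuM} hold, let $f_i$ be as in Theorem \ref{Thm1}, and redefine $\beta_i=b_{\min}\alpha_i-\tau_{\max}-\phi_{\max}\bar v$. Then all conclusions of Theorem \ref{Thm1} hold for every solution of (\ref{manipulator}) under (\ref{r})--(\ref{parameter}).
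\end{Thm}
\textit{Proof.} Since $v_i=e_i+r_i$ and $r_i\in J$,
\begin{equation*}
-\sgn(e_i)\phi_iv_i=-\phi_i|e_i|-\sgn(e_i)\phi_ir_i\leq\phi_{\max}\bar v.
\end{equation*}
Hence (\ref{reach}) holds with the new $\beta_i$. The proof of Theorem \ref{Thm1} uses the equation for $\dot v_i$ only through (\ref{reach}), so it applies unchanged. \hfill$\square$

\section{Conclusion}
The constrained consensus theorems of \cite{wang} follow from two scalar inequalities. The reaching inequality (\ref{reach}) keeps the velocities admissible and makes tracking exact after a time independent of the initial state. Taylor's inequality (\ref{taylor}) then places a root at both limiting extremes of the group. Under the gain conditions (\ref{parameter}), this argument works on every fixed graph with a spanning tree and for every bounded, Lipschitz, sign-preserving saturation function.

\end{document}
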